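# Stable Adaptive Regularization in Bandit Convex Optimization: Tight Regret Exponents with and without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far adaptive regularization can take one-point gradient methods for adversarial bandit convex optimization in fixed dimension. We consider follow-the-regularized-leader schemes whose learning rates, quadratic regularizers and sampling ellipsoids depend arbitrarily on the data. We impose two stability conditions: the variance term of each round is bounded, and the regularization never drops by more than a constant factor except at a restart. With any fixed number $k$ of restarts, every such scheme has worst-case regret $\Omega(T^{1/2+3^{-k}/6})$ on Lipschitz losses and $\Omega(T^{1/2+3^{-k}/10})$ on smooth losses. Both bounds are attained, up to logarithmic factors, by a scheme that sees only bandit feedback and samples in a neighborhood of the decision set. In particular, no stable tuning of the AdaBCO algorithm of Mohri and Yang beats $T^{2/3}$ and $T^{3/5}$, and about $\log_3\log T$ restarts are necessary and sufficient for a stable scheme to reach $\tilde{\mathcal O}(\sqrt T)$.

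## 1 INTRODUCTION

In bandit convex optimization (BCO), a learner faces a sequence of convex losses and sees a single value of each. The simplest algorithms turn that value into a gradient estimate and pass it to a regularized update. Outside special cases, their guarantees fall short of $\sqrt T$. One may hope to close the gap by tuning the regularization to the data. This paper determines how much of the gap can be closed in this way.

Let $\mathcal K\subset\mathbb R^n$ be a convex body, and let $f_1,\dots,f_T$ be convex losses fixed in advance. In round $t$ the learner plays $y_t$ and observes $f_t(y_t)$. Its regret is

$$\mathrm{Reg}_T=\max_{x\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f_t(y_t)-f_t(x)\big).$$

Flaxman et al. (2005) obtained $\mathcal O(T^{3/4})$ for Lipschitz losses. The exponent was lowered to $2/3$ under strong convexity (Agarwal et al., 2010) or smoothness (Saha and Tewari, 2011), and to $1/2$ under both (Hazan and Levy, 2014). Mohri and Yang (2016) brought these methods into one template, AdaBCO, whose learning rates, exploration radii and curvature matrices are chosen online. They proposed it as a step toward $\sqrt T$ regret in general. Luo et al. (2022) developed related guarantees for heterogeneous curvature.

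The rate $\tilde{\mathcal O}(\sqrt T)$ has been reached by other algorithms (Hazan and Li, 2016; Bubeck et al., 2017; Fokkema et al., 2024; Bakhtiari et al., 2026). Each of them sometimes discards its state and restarts. Existing lower bounds do not say whether this is needed. Those of Hu et al. (2016) concern an abstract gradient oracle, and those of Rajaraman and Han (2026) grow only as $\sqrt T$ in fixed dimension.

We settle the question for the *stable schemes* of Definition 1. These include every tuning of AdaBCO whose per-round variance term is bounded. We prove three results.

1. A stable scheme with a fixed number $k$ of restarts has regret $\Omega(T^{1/2+3^{-k}/6})$ on Lipschitz losses and $\Omega(T^{1/2+3^{-k}/10})$ on smooth losses. This holds on every convex body and for every self-concordant barrier, even if the parameters are tuned knowing the current loss up to an additive constant.
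2. If AdaBCO is told a suitable curvature matrix after each round, it attains the bounds for $k=0$ up to a logarithm. Its exponents improve from $3/4$ to $2/3$ and from $2/3$ to $3/5$.
3. For every $k$, the bounds are attained up to logarithms with no side information, provided samples may lie within distance one of $\mathcal K$.

The lower bound is the main contribution. The algorithms show that it is exact; they do not improve the known minimax regret.

Section 2 fixes notation and Section 3 defines the schemes. Sections 4, 5 and 6 prove the three results, and Section 7 discusses their consequences and scope. The technical lemmas are proved in Appendix A.

## 2 NOTATION

We write $\mathcal B^n$ for the Euclidean unit ball and $\mathcal S^n$ for its boundary. The vectors $u$ and $v$, when random, are uniform on $\mathcal S^n$ and $\mathcal B^n$ respectively. Norms are Euclidean or operator norms. We set $\|x\|_A^2=x^\top Ax$ for every symmetric $A$, and $a_{1:t}=\sum_{s\le t}a_s$. Throughout, $0\in\operatorname{int}\mathcal K$, $\mathcal K\subset\mathcal B^n$ and $T\ge3$.

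The class $\mathcal F_0$ consists of the convex, 1-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ with $|f(0)|\le1$. The class $\mathcal F_1\subset\mathcal F_0$ consists of those with a 1-Lipschitz gradient. For $\alpha\in\{0,1\}$ and an integer $k\ge0$, put

$$\theta_{k,\alpha}=\frac{3^{-k}}{6+4\alpha}.$$

A *regularizer* is a lower semicontinuous, strictly convex function $\mathcal R:\mathcal K\to[0,\infty]$ with $\mathcal R(0)=0$ that is $C^3$ with positive definite Hessian on $\operatorname{int}\mathcal K$. Examples are $\frac12\|x\|^2$ and any self-concordant barrier, normalized to have minimum zero at the origin.

The positive constants $c,C$ may change from line to line. In Section 4 and Appendix A.1 they depend only on $n,\mathcal K,\mathcal R$ and the stability constant $\kappa$. Elsewhere they are absolute.

## 3 OVERVIEW OF ADAPTIVE REGULARIZATION

An *objective* is a function of the form

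$$\Phi(x)=(\text{affine function of }x)+\tfrac12\|x\|_P^2+\tfrac1\eta\mathcal R(x),\qquad P\succeq0,\quad\eta>0.$$

A scheme maintains an objective and samples around its minimizer.

**Algorithm 1** Regularized one-point scheme

Choose an objective $\Phi_0$. For $t=1,\dots,T$:

1. Optionally *restart*: replace $\Phi_{t-1}$, together with $P_{t-1}$ and $\eta_{t-1}$, by any objective.
2. Set $x_t=\operatorname{argmin}_{\mathcal K}\Phi_{t-1}$.
3. Choose a symmetric $Q_t$ with $P_t=P_{t-1}+Q_t\succeq0$, a rate $0<\eta_t\le\eta_{t-1}$, a matrix $0\prec A_t\preceq I$, and a baseline $b_t\in[-3,3]$.
4. Draw $u_t\sim\mathcal S^n$, play $y_t=x_t+A_tu_t$, and set $\widehat g_t=n(f_t(y_t)-b_t)A_t^{-1}u_t$.
5. With $\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$, set
$$\Phi_t(x)=\Phi_{t-1}(x)+\widehat g_t^\top x+\tfrac12\|x-x_t\|_{Q_t}^2+\Delta_t\mathcal R(x).$$

The choices in steps 1 and 3 may depend on $T$, private randomness, all earlier samples, all earlier losses in full, and the function $f_t-f_t(0)$. They may therefore use any Lipschitz, smoothness or curvature parameter of the current loss. The restarts divide time into *epochs*.

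**Definition 1** (Stable scheme). *The* stiffness *in round $t$ is $h_t=\lambda_{\min}(P_t)+1/\eta_t$. For $\kappa\ge1$, a scheme is $\kappa$-stable if every run satisfies:*

- **(M)** *$h_t\ge h_s/\kappa$ whenever $s\le t$ lie in the same epoch;*
- **(V)** *$A_t\nabla^2\Phi_t(x_t)A_t\succeq I/\kappa$ whenever $x_t\in\operatorname{int}\mathcal K$.*

AdaBCO is the case with no restarts, $Q_t\succeq0$, $b_t=0$ and $A_t=\delta_t(\nabla^2\mathcal R(x_t)+\eta_tQ_{1:t})^{-1/2}$. It satisfies (M) automatically, and (V) reads $\eta_t/\delta_t^2\le\kappa$. Up to a constant, this ratio bounds the variance term of round $t$ in Theorem 1 of Mohri and Yang (2016). Their two tunings satisfy (V) when the rates and the smoothness or Lipschitz parameters are bounded. Proposition 1 will show that (V) cannot be omitted from the lower bound.

### 3.1 BACKGROUND ON SMOOTHING, BARRIERS AND CONCENTRATION

We use three published results.

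**Lemma 1** (Flaxman et al., 2005; Saha and Tewari, 2011). *If $f$ is Lipschitz and $A\succ0$, then $\mathbb E_u[nf(x+Au)A^{-1}u]=\mathbb E_v\nabla f(x+Av)$.*

**Lemma 2** (Nemirovski and Todd, 2008). *Let the regularizer $\mathcal R$ be a $\nu$-self-concordant barrier, and let $x\in\operatorname{int}\mathcal K$.*

- *(a) $\mathcal K$ contains $\{y:\|y-x\|_{\nabla^2\mathcal R(x)}\le1\}$.*
- *(b) $\mathcal R((1-1/T)y)\le\nu\log T$ for all $y\in\mathcal K$.*
- *(c) If $\Psi$ is $\mathcal R$ plus a convex quadratic and $\lambda=\|\nabla\Psi(x)\|_{\nabla^2\Psi(x)^{-1}}\le\frac12$, then $\|x-\operatorname{argmin}\Psi\|_{\nabla^2\Psi(x)}\le2\lambda$.*

**Lemma 3** (Tropp, 2012, Theorem 7.1). *Symmetric $d\times d$ martingale differences $X_1,\dots,X_m$ with $\|X_i\|\le b$ satisfy $\mathbb P(\|X_{1:m}\|\ge s)\le2d\exp(-s^2/(8mb^2))$.*

We also use the elementary inequality

$$\operatorname{tr}(M^{-1}N)\le2\log\frac{\det(M+N)}{\det M}\qquad\text{for }0\preceq N\preceq M,\ M\succ0.\tag{1}$$

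## 4 A LOWER BOUND FOR STABLE SCHEMES

We first describe the argument informally. The adversary repeats a loss with a rounded kink of slope $S/T$. To keep its regret below $D$, the scheme must stay within $w\approx D/S$ of the kink and sample at that scale. Its gradient estimates then have size $1/w$. If $D\ll(ST)^{1/3}$, only a stiffness much larger than $S$ can hold the iterate in place against this noise.

The adversary then moves the minimizer. A scheme this stiff cannot follow without restarting. By restarting it may gain about $S\approx D^3/T$ on the comparator, and this becomes its allowance in the next stage. Each stage thus forces one restart and cubes the ratio $D/\sqrt T$.

In this section $f_t=\bar f_t+\zeta_t$, where $\bar f_t\ge0$ is deterministic and the $\zeta_t=\pm\frac12$ have independent fair signs. The offsets cancel in the regret. The operators $\mathbb E_t$ and $\mathbb P_t$ average over $u_t$ and $\zeta_t$ only. Let $x_t'$ minimize $\Phi_t(x)-\widehat g_t^\top x$, let $x_t^+$ minimize $\Phi_t$, and put $d_t=x_t^+-x_t'$. The point $x_t'$ does not depend on $u_t$ or $\zeta_t$, and $x_{t+1}=x_t^+$ unless the scheme restarts.

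### 4.1 TECHNICAL LEMMAS

Near the origin, every stable scheme moves like a random walk with a small drift.

**Lemma 4.** *There are constants $r_0\in(0,1]$, $h_0$ and $C_0\ge1$ such that the following hold whenever $\|x_t\|\le r_0$.*

- *(a) $h_t\|A_t\|^2\ge1/C_0$.*
- *(b) $\|x_t'\|\le C_0\|x_t\|$ and $\|x_t'-x_t\|\le C_0\Delta_t/h_t$.*
- *(c) If $h_t\ge h_0$, then*

$$\|d_t\|^2\le\frac{C_0}{h_t},\qquad \|\mathbb E_td_t\|\le C_0\Big(\frac{\|\mathbb E_t\widehat g_t\|}{h_t}+\mathbb E_t\|d_t\|^2\Big),$$

$$\mathbb P_t\Big(\|d_t\|\ge\frac1{C_0h_t\|A_t\|}\Big)\ge\frac1{C_0},\qquad \mathbb E_t\mathcal R(x_t^+)\le\mathcal R(x_t)+\frac{C_0}{h_t}.$$

Fix $r_1=\min\{r_0/3,1/(3C_0)\}$ and $r=r_1/(3C_0)$. Let $\chi_w(x)=\sqrt{w^2+\|x\|^2}-w$. We surround this kink with a wall that makes distant excursions expensive.

**Lemma 5.** *There is a convex $W\ge0$ with $W(0)=0$ such that $W\le1/T$ on $r\mathcal B^n$, $W\ge c/\log T$ outside $3r\mathcal B^n$, and $\|\nabla W\|\le1/T+CW\log T$ everywhere. Moreover, if $0<w\le1$ and $1/T\le L\le w^\alpha/4$, then*

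$$F_{L,w}=L(\chi_w+\chi_1)+W$$

*satisfies $F_{L,w}\pm\frac12\in\mathcal F_\alpha$.*

The next lemma is the main step. It bounds the time spent near the kink, in the manner of Tanaka's formula for local time.

**Lemma 6.** *Let $L,w$ be as in Lemma 5, with $w$ below a small constant. Suppose that a $\kappa$-stable scheme with at most $k$ restarts faces $\bar f_t=F_{L,w}$ for $m$ consecutive rounds. Let $\ell$ be the expected sum of $\bar f_t(y_t)$ over these rounds. Call one of them* narrow *if $\|x_t\|\le w$ and $\|A_t\|\le w$. Then, for every $h\ge1$,*

$$\mathbb E\,\#\{t\text{ not narrow}\}\le\frac{C\ell}{Lw},$$

$$\mathbb E\,\#\{t\text{ narrow},\ h_t\le h\}\le Chw^3\big((k+1)h+Lm+\ell\log T\big).$$

We can now prove the lower bound.

**Theorem 1** (Lower bound). *Fix $n,\mathcal K,\mathcal R,\kappa$. Let $\theta=\theta_{k,\alpha}$, and assume $T^\theta\ge C(k+1)^2\log T$. For every $\kappa$-stable scheme that restarts at most $k$ times on every run, some sequence of losses in $\mathcal F_\alpha$ gives*

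$$\mathrm{Reg}_T\ge\frac{c}{(k+1)^6}\,T^{1/2+\theta}.$$

*If $k=\alpha=0$, the losses can also be taken $c$-strongly convex on $2\mathcal B^n$.*

*Proof.* Let $\epsilon=\epsilon_0/(k+1)$, where $\epsilon_0$ is a small constant. The constants in the estimates below do not depend on $\epsilon_0$. Put $m=\lceil\epsilon T\rceil$ and

$$z_j=T^{3^j\theta},\qquad D_j=\epsilon^6z_j\sqrt T,\qquad w_j=(\epsilon z_j)^{-2},\qquad L_j=D_{j+1}/T.$$

The hypothesis lets us assume $z_0\ge\epsilon^{-2}\log T$. Since $z_k^{3+2\alpha}=\sqrt T$, for $0\le j\le k$ we have

$$1\le D_j\le D_{j+1}=z_j^2D_j\le\epsilon^6T,\qquad w_j\le\epsilon^2,\qquad 1/T\le L_j\le w_j^\alpha/4.$$

Suppose the regret is at most $D_0$ on every sequence. Consider a prefix $\bar f_1,\dots,\bar f_t$ whose last function vanishes at some $x\in\mathcal K$. Repeating that function until time $T$ and averaging over the offsets gives

$$\mathbb E\sum_{s\le t}\bar f_s(y_s)\le D_0+\sum_{s\le t}\bar f_s(x).\tag{2}$$

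Fix $x^*$ with $\|x^*\|=r$. We build stages $j=0,\dots,k$. Stage $j$ has at most $m$ *calm* rounds with loss $F_{L_j,w_j}$, followed by $m_j=\lceil D_{j+1}\rceil$ *shock* rounds with loss $\chi_1(x-x^*)$. With their offsets, all these losses lie in $\mathcal F_\alpha$. The total length is at most $4(k+1)\epsilon T\le T$.

At any point of $r\mathcal B^n$, the calm losses of stage $j$ sum to at most $2L_jm\le4\epsilon D_{j+1}$, and its shock losses sum to at most $2D_{j+1}$. All stages before $j$ therefore contribute at most $6D_j$.

*The calm rounds.* Suppose the earlier stages are fixed, and tentatively append all $m$ calm rounds. Inequality (2) at $x=0$ gives $\ell\le7D_j$. Apply Lemma 6 with $h=D_{j+1}/\epsilon$. Its two bounds are at most

$$\frac{CD_j}{L_jw_j}=C\epsilon^2T\qquad\text{and}\qquad \frac{Ch^2w_j^3}{\epsilon}=C\epsilon^3T.$$

Hence there is a deterministic calm round $\tau$ for which the event

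$$E=\{\|x_\tau\|\le w_j,\ h_\tau>h\}$$

has probability at least $1-C\epsilon$. End the calm rounds at $\tau$ and append the shock rounds. This does not change the law of the run up to time $\tau$.

*The shock rounds.* Let $\sigma$ be the first shock round in which the scheme restarts or $\|x_t\|>r/2$. Set $\sigma=\tau+m_j$ if there is none. On $E$, condition (M) gives $h_t\ge h/\kappa\ge h_0$ for $\tau\le t<\sigma$. Lemma 4(c) then yields

$$\mathbb E\big[1_E\,\mathcal R(x^+_{\sigma-1})\big]\le Cw_j^2+Cm_j/h\le C\epsilon.$$

Outside $\frac r2\mathcal B^n$ we have $\mathcal R\ge c$. So the probability that $E$ holds and the iterate leaves this ball during the shock, with no restart, is at most $C\epsilon$.

Let $p$ be the probability that the iterate stays in this ball throughout the shock. By Jensen's inequality and (2) at $x^*$,

$$cp\,m_j\le7D_j+4\epsilon D_{j+1}\le C\epsilon D_{j+1}.$$

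Thus $p\le C\epsilon$. It follows that stage $j$ contains a restart with probability at least $1-C\epsilon$, whatever the later stages are.

By a union bound, all $k+1$ stages contain a restart with probability at least $1-C\epsilon_0>0$. This contradiction proves that the regret exceeds $D_0$ on one of the sequences considered.

If $k=\alpha=0$, then $L_0=\epsilon_0^6$. Every loss then contains a constant multiple of $\chi_1$ or of its translate, which gives the strong convexity. □

## 5 AdaBCO WITH CURVATURE AT THE SAMPLING SCALE

Mohri and Yang take $Q_t$ to be a strong convexity matrix of the loss, supplied to the learner. A piecewise linear loss generally provides none, although sampling across its kinks is costly. We use a matrix that measures curvature over the sampling ellipsoid. It is large whenever sampling is costly.

Let $\xi$ be uniform on $[\frac12,1]$ and independent of $u$. Define

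$$\psi(\xi)=(1-\xi)(2\xi-1),\qquad J(\xi,u)=\Big(\frac{n\psi(\xi)}\xi-\psi'(\xi)\Big)uu^\top-\frac{\psi(\xi)}\xi I,$$

$$\Gamma(f,x,A)=\mathbb E\big[f(x+\xi Au)\,J(\xi,u)\big].$$

From now on, $\mathbb E_t$ averages over $\xi_t$ and $u_t$ given the past.

**Algorithm 2** AdaBCO with sampled-scale curvature

Set $\rho=T^{1/2+\theta_{0,\alpha}}$, $\eta=1/\rho$, $\delta=\sqrt T/\rho$, $\Phi_0=\mathcal R/\eta$ and $Q_1=0$. Run Algorithm 1 with no restarts, $\eta_t=\eta$ and $b_t=0$, making the following choices.

1. Let $B_t=(\nabla^2\mathcal R(x_t)+\eta Q_{1:t})^{-1/2}$, draw $\xi_t$, and use $A_t=\xi_t\delta B_t$.
2. After the round, receive $\Gamma_t=\Gamma(f_t,x_t,\delta B_t)$ and set $Q_{t+1}=\delta^{-1}(B_t^{-1}\Gamma_t^2B_t^{-1})^{1/2}$.

### 5.1 TECHNICAL LEMMAS

The following lemma strengthens the usual linearization by a negative term, which will pay for the added regularization.

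**Lemma 7.** *Let $f\in\mathcal F_\alpha$ and $A\succ0$. Put $y=x+\xi Au$, $\Gamma=\Gamma(f,x,A)$ and $g=\mathbb E[nf(y)(\xi A)^{-1}u]$.*

- *(a) $\|J\|\le n$, $\Gamma\succeq0$ and $\|\Gamma A^{-1}\|\le1$. If $\alpha=1$, then $\Gamma\preceq A^2$.*
- *(b) For every $x^*\in\mathbb R^n$,*
$$\mathbb Ef(y)-f(x^*)\le g^\top(x-x^*)+27n\operatorname{tr}\Gamma-\|\Gamma A^{-1}(x^*-x)\|.$$

**Theorem 2** (AdaBCO with side information). *Let $\mathcal R$ be a $\nu$-self-concordant barrier. Algorithm 2, which is told $\Gamma_t$ after each round, is 4-stable, uses $Q_t\succeq0$, and plays only in $\mathcal K$. On $\mathcal F_\alpha$ it satisfies*

$$\mathrm{Reg}_T\le C(\nu+n^3)\,T^{1/2+\theta_{0,\alpha}}\log T.$$

*Proof.* The first claims follow from $\delta\le1$, Lemma 2(a) and $\eta/\delta^2=\rho/T\le1$. We may assume $T\ge64n^2$, since the bound is otherwise trivial.

We have $\nabla\Phi_t(x_t)=\widehat g_t$ and $\|B_t\widehat g_t\|\le4n/\delta$. Lemma 2(c), applied to $\eta\Phi_t$, gives $\|B_t^{-1}(x_{t+1}-x_t)\|\le8n\eta/\delta$. Also, $\min\Phi_t\ge\min\Phi_{t-1}+\widehat g_t^\top x_{t+1}$. Summing, for $x\in(1-1/T)\mathcal K$ we obtain

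$$\sum_t\widehat g_t^\top(x_t-x)\le\nu\rho\log T+32n^2\rho+\frac12\sum_t\|x-x_t\|_{Q_t}^2.$$

By construction, $\|Q_{t+1}z\|=\|\Gamma_t(\delta B_t)^{-1}z\|$ for all $z$. Since $\mathcal K$ has diameter at most 2,

$$\tfrac12\|x-x_{t+1}\|^2_{Q_{t+1}}\le\|Q_{t+1}(x-x_{t+1})\|\le\|\Gamma_t(\delta B_t)^{-1}(x-x_t)\|+8n\|\Gamma_t\|.$$

The first term on the right cancels against Lemma 7(b). With $G=\sum_t\|\Gamma_t\|$, this leaves

$$\mathrm{Reg}_T\le1+\nu\rho\log T+32n^2\rho+35n^2\,\mathbb EG.$$

To bound $G$, note that

$$\|\Gamma_t\|^2=\delta^2\|Q_{t+1}B_t\|^2\le\delta^2\|Q_{t+1}\|\operatorname{tr}(B_t^2Q_{t+1}).$$

Lemma 2(a) gives $B_t^{-2}\succeq I+\eta Q_{1:t}$, and Lemma 7(a) gives $\|Q_{t+1}\|\le1$. By (1) and Cauchy–Schwarz,

$$G^2\le2n\log(1+T)\,\frac T\rho\sum_t\|Q_{t+1}\|.$$

If $\alpha=0$, the last sum is at most $T$ and $\rho=T^{2/3}$. If $\alpha=1$, Lemma 7(a) gives $\|Q_{t+1}\|^2\le\|\Gamma_t\|$, so the sum is at most $\sqrt{TG}$, and $\rho=T^{3/5}$. In both cases $G\le2n\rho\log(1+T)$. □

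## 6 LEARNING THE CURVATURE WITH FEW RESTARTS

The matrix $f(y)J$ is an unbiased estimate of $\Gamma$, so the side information can be learned. Three ingredients of the next algorithm come from earlier work:

- regularizing by the estimated curvature of a smoothed loss (Lattimore and György, 2023);
- restarting once the regret is negative (Hazan and Li, 2016; Bubeck et al., 2017);
- obtaining that negative regret by using only part of the available curvature (Bakhtiari et al., 2026).

Our addition is to spend the negative regret. An epoch tuned for regret $\rho$ restarts only after gaining about $\rho^3/T$, and the next epoch is tuned for that larger amount. The resulting doubly exponential schedule resembles those used to limit switches in stochastic bandits (Cesa-Bianchi et al., 2013).

**Algorithm 3** Learned curvature with $k$ restarts

Let $a=C_1n^{3/2}\log T$, with $C_1$ a large absolute constant, and let $\rho_j=aT^{1/2+3^j\theta_{k,\alpha}}$. In epoch $j=0,\dots,k$, set

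$$\rho=\rho_j,\quad\eta=\frac\rho T,\quad\Lambda=\frac{\rho^2}{30T},\quad x_1=0,\quad M_1=2I,\quad\widehat q_0(x)=2\|x\|^2.$$

Number the rounds of the epoch $t=1,2,\dots$. In each round:

1. Set $B_t=M_t^{-1/2}$, draw $\xi_t$ and $u_t$, and play $y_t=x_t+\xi_tB_tu_t$.
2. Set $\widehat g_t=nf_t(y_t)(\xi_tB_t)^{-1}u_t$ and $N_t=\rho^{-1}f_t(y_t)B_t^{-1}J(\xi_t,u_t)B_t^{-1}$.
3. Let $x_{t+1}$ minimize $\Phi_t(x)=\widehat g_{1:t}^\top x+\widehat q_{t-1}(x)/(2\eta)$ over $\mathcal K$.
4. If $\lambda_{\min}(M_t+N_t)\ge\frac12\max_{s\le t}\lambda_{\min}(M_s)$, set $M_{t+1}=M_t+N_t$ and $\widehat q_t(x)=\widehat q_{t-1}(x)+\|x-x_{t+1}\|^2_{N_t}$. Otherwise leave both unchanged.
5. If $j<k$ and $\widehat q_t(x_{t+1})>\Lambda^2$, restart with epoch $j+1$.

This is Algorithm 1 with $\mathcal R=\frac12\|x\|^2$ and $P_t=(M_t-I)/\eta$. We assume $a\le T^{1/3}$, so that $n\le T$ and $\sqrt T\le\rho_j\le T$. Step 4 ensures (M) and $M_t\succeq I$. Condition (V) holds with $\kappa=4$, since $\xi_t^2/\eta\ge\frac14$.

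### 6.1 TECHNICAL LEMMAS

Within an epoch, let $\Gamma_t=\Gamma(f_t,x_t,B_t)$ and $\bar N_t=\mathbb E_tN_t=\rho^{-1}B_t^{-1}\Gamma_tB_t^{-1}\succeq0$. Put $\bar M_{t+1}=2I+\bar N_{1:t}$ and

$$q_t(x)=2\|x\|^2+\sum_{s\le t}\|x-x_s\|^2_{\bar N_s},\qquad V_t=q_t+\Lambda^2,\qquad Z_t(x)=\sum_{s\le t}\|x-x_s\|^2_{N_s-\bar N_s}.$$

The quadratic $\Phi_t(x)-\widehat g_t^\top x$ has Hessian $M_t/\eta$. At $x_t$ it has the same value and gradient as $\Phi_{t-1}$, where $\Phi_0=\|x\|^2/\eta$. It is therefore minimized over $\mathcal K$ at $x_t$. Since $|f_t(y_t)|\le3$ and projections are nonexpansive,

$$\|x_{t+1}-x_t\|_{M_t}\le\eta\|B_t\widehat g_t\|\le6n\eta\le\frac\Lambda2,\qquad \pm N_t,\ \bar N_t\preceq\frac{3n}\rho M_t.\tag{3}$$

Call round $t$ *accurate* if $|Z_t|\le V_t/4$ on all of $\mathbb R^n$.

**Lemma 8.** *Suppose rounds $1,\dots,t$ of an epoch are accurate, where $t\ge0$. Then the test in step 4 passes in all of them, and:*

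- *(a) $\frac34\bar M_{t+1}\preceq M_{t+1}\preceq\frac54\bar M_{t+1}$ and $\|\bar M_{t+1}\|\le8(T/\rho)^{2/(1+\alpha)}\le8T$;*
- *(b) $|\widehat q_t-q_t-Z_t|\le120n^2\sqrt{V_t}$ and $\frac12V_t\le\widehat q_t+\Lambda^2\le\frac32V_t$;*
- *(c) if the epoch has a round $t+1$, then $V_t(x_{t+1})\le4\Lambda^2$ and $\|x-x_{t+1}\|^2_{M_{t+1}}\le9V_t(x)$ for all $x$.*

**Lemma 9.** *With probability at least $1-T^{-3}$, every round of every epoch is accurate.*

**Theorem 3** (Bandit feedback only). *Assume $C_1n^{3/2}\log T\le T^{1/3}$. Algorithm 3 is 4-stable, restarts at most $k$ times, and plays within distance one of $\mathcal K$. On $\mathcal F_\alpha$ it satisfies*

$$\mathrm{Reg}_T\le Cn^{7/2}\,T^{1/2+\theta_{k,\alpha}}\log^2T.$$

*Proof.* Fix $x\in\mathcal K$ and work on the event of Lemma 9. Consider an epoch of length $\tau$, and write $q=q_\tau(x)$ and $V=V_\tau(x)$. The observation before (3) gives

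$$\Phi_t(x_{t+1})\ge\Phi_{t-1}(x_t)+\widehat g_t^\top x_t-\tfrac\eta2\|B_t\widehat g_t\|^2.$$

Summing and using the strong convexity of $\Phi_\tau$, we obtain

$$\sum_{t\le\tau}\widehat g_t^\top(x_t-x)\le\frac\Pi{2\eta}+18n^2\rho,\qquad\Pi=\widehat q_{\tau-1}(x)-\|x-x_{\tau+1}\|^2_{M_\tau}.$$

We bound the other terms of Lemma 7(b) next. By (1), (3) and Lemma 8(a),

$$\sum_{t\le\tau}\operatorname{tr}\Gamma_t=\rho\sum_{t\le\tau}\operatorname{tr}(M_t^{-1}\bar N_t)\le Cn\rho\log T.$$

The inequality $z^\top\Gamma_tz\le\|z\|\|\Gamma_tz\|$ and Lemma 8(c) give

$$\sum_{t\le\tau}\|\Gamma_tB_t^{-1}(x-x_t)\|\ge\frac{\rho(q-2)}{3\sqrt V}.$$

Put $Y=\sum_{t\le\tau}(\mathbb E_t\widehat g_t-\widehat g_t)^\top(x_t-x)$ and $\Pi'=\Pi-20\Lambda q/\sqrt V$. Since $\eta\rho=30\Lambda$,

$$\sum_{t\le\tau}\big(\mathbb E_tf_t(y_t)-f_t(x)\big)\le Y+\frac{\Pi'}{2\eta}+Cn^2\rho\log T.\tag{4}$$

Let $Z^*=\sum_{t\le\tau}1\{q_t(x)\le\Lambda^2\}\|x-x_t\|^2_{N_t-\bar N_t}$. The indicators are predictable and nonincreasing in $t$, so accuracy gives $|Z^*|\le\Lambda^2/2$. We claim that

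$$\Pi'\le Z^*+Cn^2\Lambda-\frac{\Lambda^2}{12}\,1\{\text{the epoch ends in a restart}\}.\tag{5}$$

*Case $q\le\Lambda^2$.* Here $Z^*=Z_\tau(x)$ and $20\Lambda q/\sqrt V\ge2q$. Also, $\Pi=\widehat q_\tau(x)-\|x-x_{\tau+1}\|^2_{M_{\tau+1}}$. By Lemma 8,

$$\Pi'\le Z^*+Cn^2\Lambda-q-\tfrac34\|x-x_{\tau+1}\|^2_{\bar M_{\tau+1}}\le Z^*+Cn^2\Lambda-\tfrac14q_\tau(x_{\tau+1}).$$

At a restart, Lemma 8(b) gives $q_\tau(x_{\tau+1})\ge\Lambda^2/3$. This proves (5).

*Case $q>\Lambda^2$.* The positive quadratic $U=\widehat q_{\tau-1}+\Lambda^2$ is a squared inner-product norm of $(x,1)$. Expanding $\Pi$ in that inner product gives $\Pi\le2\sqrt{U(x)U(x_{\tau+1})}$. By Lemma 8 and (3), $U(x)\le\frac32V$ and

$$\sqrt{U(x_{\tau+1})}\le\sqrt{U(x_\tau)}+\Lambda/2\le3\Lambda.$$

Hence $\Pi\le8\Lambda\sqrt V$. Since $q\ge V/2$, we get $\Pi'\le-2\Lambda^2\le Z^*-\Lambda^2$, which again proves (5).

By (4) and (5), a restart at the end of epoch $j$ contributes

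$$-\frac{\Lambda^2}{24\eta}=-\frac{c\rho_j^3}T=-ca^2\rho_{j+1}.$$

For large $C_1$, this cancels the term $Cn^2\rho_{j+1}\log T$ of the next epoch.

Let $\mathcal M$ be the sum of $Y+Z^*/(2\eta)$ over all epochs, stopped after the first inaccurate round if there is one. It is a martingale with mean zero, and its increments are at most $CT^2$ in absolute value by Lemma 8(a). On the event of Lemma 9 we have shown that

$$\sum_{t=1}^T\big(\mathbb E_tf_t(y_t)-f_t(x)\big)-\mathcal M\le Cn^2\rho_0\log T.$$

Off that event the left side is at most $CT^3$. Taking expectations completes the proof. □

## 7 APPLICATIONS AND COMPARISON WITH PREVIOUS RESULTS

In fixed dimension, Theorems 1–3 give the following exponents of $T$. In the last row, the strong convexity modulus is a small constant.

| Losses | Mohri and Yang (2016) | Best stable scheme, no restarts | Best stable scheme, $k$ restarts |
|---|---|---|---|
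| Lipschitz | $3/4$ | $2/3$ | $1/2+3^{-k}/6$ |
| Smooth | $2/3$ | $3/5$ | $1/2+3^{-k}/10$ |
| Lipschitz and strongly convex | $2/3$ | $2/3$ | not determined |

Mohri and Yang suspected that the barrier is a suboptimal regularizer for Lipschitz losses. Theorem 1 confirms this for stable tunings, and shows that the obstruction is shared by every fixed regularizer in the sense of Section 2. A single restart lowers the first two exponents to $5/9$ and $8/15$, but no fixed number of restarts reaches $1/2$.

**Corollary 1** (Number of restarts). *Fix $n$, $\mathcal K$, $\alpha$, $\kappa\ge4$ and $b\ge3$, and let $\mathcal R=\frac12\|x\|^2$. As $T\to\infty$, the least number of restarts with which a $\kappa$-stable scheme guarantees regret at most $\sqrt T\log^bT$ on $\mathcal F_\alpha$ is*

$$\log_3\frac{\log T}{\log\log T}+\mathcal O(1).$$

*The lower bound holds for every regularizer.*

*Proof.* Apply Theorem 3 with the least $k$ such that $T^{\theta_{k,\alpha}}\le\sqrt{\log T}$. Apply Theorem 1 with the largest $k$ such that $T^{\theta_{k,\alpha}}\ge\log^{b+1}T$. Both values have the stated form. □

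Without (V), a tiny sampling radius can produce a step of any length, whatever the stiffness. The lower bound then fails.

**Proposition 1.** *Let $\mathcal K=[-1,1]$, $\mathcal R=x^2/2$ and $T\ge100$. Some instance of Algorithm 1, tuned using the past losses, satisfies (M), never restarts, and has regret $\mathcal O(\sqrt T\log T)$ on $\mathcal F_0$.*

*Proof.* Let $x_t^\circ$ be the iterates of full-information gradient descent, started at 0 with step $T^{-1/2}$. They have regret $\mathcal O(\sqrt T)$ (Zinkevich, 2003). Take $\Phi_0=T\mathcal R$, $\eta_t=1/T$, $Q_t=0$ and $b_t=3$. Then $x_t$ is the projection onto $\mathcal K$ of $z_t=-\widehat g_{1:t-1}/T$.

Put $e_t=|z_t-x_t^\circ|$ and $A_t=10/(Te_t+\sqrt T)$. Then $e_{t+1}\le(1\pm\lambda_t)e_t+2T^{-1/2}$, with a fair sign and $\lambda_t=(3-f_t(x_t))/10\in[0.1,0.5]$. The function $\varphi(e)=(1+e)\log(1+e)-e\log e$ is nonnegative, increasing and subadditive, with $\varphi''(e)=-1/(e(1+e))$. Hence

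$$\mathbb E\varphi(e_{t+1})\le\mathbb E\big[\varphi(e_t)-c\min\{e_t,2\}\big]+CT^{-1/2}\log T.$$

Sum over $t$, using $e_1=0$ and $|y_t-x_t^\circ|\le\min\{e_t,2\}+10T^{-1/2}$. □

The closest earlier lower bounds are those of Hu et al. (2016). They hold for any algorithm, but against a worst-case oracle constrained only by its bias and variance. They therefore limit a method of analysis. Theorem 1 bounds the regret actually incurred with the one-point estimator. For smooth losses their exponent is $2/3$. Theorems 2 and 3 go below it by using curvature information that their oracle does not provide.

Rajaraman and Han (2026) show that $\sqrt n\,T^{3/4}$ is optimal among all algorithms on the ball when $n^2\lesssim T\lesssim n^{10/3}$. Our results concern the opposite regime, with $n$ fixed and $T$ growing.

Theorem 1 applies only to Algorithm 1. It does not cover other estimators, such as the kernel estimator of Young et al. (2023). Nor does it cover the Gaussian sampling and shrinking focus regions of Fokkema et al. (2024) and Bakhtiari et al. (2026). The latter obtain $\tilde{\mathcal O}(n^{3/2}\sqrt T)$ with high probability, a better dependence on $n$ than ours, using an algorithm that does not limit its number of restarts.

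## 8 CONCLUSION

Stable adaptive regularization improves the classical exponents of one-point methods to $2/3$ for Lipschitz losses and $3/5$ for smooth losses, and no further. Each restart divides the remaining distance to $1/2$ by three.

Two questions remain open. We have not determined the exponents for strongly convex losses with restarts. Also, Algorithm 2 needs side information while Algorithm 3 samples outside $\mathcal K$, and we do not know whether a stable scheme can match Theorem 1 with neither.

# APPENDIX

# A TECHNICAL LEMMAS

## A.1 LOCAL DYNAMICS OF STABLE SCHEMES

*Proof of Lemma 4.* Fix a closed ball $U\subset\operatorname{int}\mathcal K$ centered at 0. On $U$ we have $cI\preceq\nabla^2\mathcal R\preceq CI$ and $\mathcal R(x)\le C\|x\|^2$, and the third derivatives of $\mathcal R$ are bounded. By convexity, $\mathcal R(x)\ge c\|x\|^2$ on all of $\mathcal K$. Put $G=P_t+I/\eta_t$. Then $\lambda_{\min}(G)=h_t$ and $cG\preceq\nabla^2\Phi_t\preceq CG$ on $U$.

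(a) Condition (V) gives $G\succeq cA_t^{-2}$. This proves (a), and also $\|\widehat g_t\|_{G^{-1}}\le C$.

(b) The function $\Phi_{t-1}+\frac12\|\cdot-x_t\|^2_{Q_t}$ is convex, since $P_t\succeq0$, and its gradient vanishes at $x_t$. Adding $\Delta_t\mathcal R$ moves the minimizer to $x_t'$, so $\mathcal R(x_t')\le\mathcal R(x_t)$. Hence $\|x_t'\|\le C\|x_t\|$, and both points lie in $\frac12U$ if $r_0$ is small. Strong convexity on $U$ gives $\|x_t'-x_t\|\le C\Delta_t\|\nabla\mathcal R(x_t)\|/h_t\le C\Delta_t/h_t$.

(c) If $x_t'+d\in U$, then

$$\Phi_t(x_t'+d)-\Phi_t(x_t')\ge c\|d\|_G^2-C\|d\|_G.$$

This is positive on an ellipsoid $\|d\|_G=C'$, whose translate by $x_t'$ lies in $U$ when $h_0$ is large. By convexity $\|d_t\|_G\le C'$, which is the first bound.

Let $H=\nabla^2\Phi_t(x_t')$, which does not depend on $u_t$ or $\zeta_t$. Expanding $\nabla\Phi_t(x_t^+)=0$ gives $\|Hd_t+\widehat g_t\|\le C\|d_t\|^2/\eta_t$. Since $1/\eta_t\le h_t$,

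$$\|d_t+H^{-1}\widehat g_t\|\le C\|d_t\|^2.$$

Taking expectations proves the second bound.

The same display gives $\|H^{-1}\widehat g_t\|\le C\|d_t\|$. We also have

$$\|H^{-1}A_t^{-1}\|\ge\|H^{-1}\|/\|A_t\|\ge c/(h_t\|A_t\|).$$

Any matrix $S$ satisfies $\|Su_t\|\ge\|S\|/2$ with probability at least $c$. Given $u_t$, at least one value of $\zeta_t$ makes $|f_t(y_t)-b_t|\ge\frac12$. Together these prove the third bound.

For the fourth, expand $\mathcal R$ at $x_t'$. Then use the first two bounds, $\mathcal R(x_t')\le\mathcal R(x_t)$, and the inequality $\|\mathbb E_t\widehat g_t\|\le1$ from Lemma 1. □

*Proof of Lemma 5.* Let $p=\lceil\log_2T\rceil$ and

$$\omega(s)=\frac rp\min\Big\{1,\Big(\frac s{2r}\Big)^p\Big\},\qquad W(x)=\int_0^{\|x\|}\omega(s)\,ds.$$

The function $\omega$ vanishes at 0, is nondecreasing and $\frac12$-Lipschitz, and is at most $\frac13$. So $W$ is convex and $\frac13$-Lipschitz, with a $\frac12$-Lipschitz gradient.

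For $\|x\|\le r$, both $W$ and $\|\nabla W\|$ are at most $2^{-p}\le1/T$. For $\|x\|\ge r$, integration gives $W\ge r\|\nabla W\|/(p+1)$. For $\|x\|\ge3r$, it gives $W\ge r^2/p$. The last claim follows from $\|\nabla\chi_w\|\le1$ and $0\preceq\nabla^2\chi_w\preceq I/w$. □

*Proof of Lemma 6.* Write $\ell_t=\mathbb E_t\bar f_t(y_t)$. If $\|x_t\|>w$, Jensen's inequality gives $\ell_t\ge cLw$. Since $\chi_w$ is even and convex, we also have $\ell_t\ge L\,\mathbb E_u\chi_w(A_tu)$, which is at least $cLw$ if $\|A_t\|>w$. This proves the first bound.

For the second, note that the average of a convex function over a ball is at most its average over the bounding sphere. Lemmas 1 and 5 therefore give

$$\|\mathbb E_t\widehat g_t\|\le3L+C\ell_t\log T.\tag{6}$$

Let $\beta\ge0$ be a smooth cutoff equal to 1 on $2r_1\mathcal B^n$ and to 0 outside $3r_1\mathcal B^n$. Define

$$\phi(x)=\beta(x)\big(\chi_w(x)+3C_0\|x\|^2\big).$$

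Uniformly in $w$, the function $\phi$ is nonnegative, bounded and Lipschitz, and its Hessian is bounded outside $\frac{r_1}2\mathcal B^n$.

Put $h_*=\max\{h_0,4C_0/r_1^2\}$. Let $\bar h_t$ be the largest stiffness so far in the current epoch, so that $h_t\le\bar h_t\le\kappa h_t$. Call one of the $m$ rounds *active* if $\kappa h_*\le\bar h_t\le\kappa h$. This does not depend on $u_t$ or $\zeta_t$. By Lemma 4(a), a narrow round has $h_t\ge1/(C_0w^2)$. So for small $w$, every narrow round with $h_t\le h$ is active.

We claim that every active round satisfies

$$\bar h_t\,\mathbb E_t[\phi(x_t^+)-\phi(x_t)]\ge\frac c{hw^3}1\{t\text{ narrow}\}-C(\Delta_t+L+\ell_t\log T).\tag{7}$$

If $\|x_t\|>r_0$, then $\phi(x_t)=0$ and the round is not narrow, so (7) holds. Otherwise Lemma 4 gives $\bar h_t|\phi(x_t')-\phi(x_t)|\le C\Delta_t$ and $\|d_t\|\le r_1/2$. There are two cases.

*Case $\|x_t'\|>r_1$.* Then $\|x_t\|>3r$, so the round is not narrow and $\ell_t\ge W(x_t)\ge c/\log T$. Taylor's theorem and Lemma 4(c) give

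$$\bar h_t\,\mathbb E_t[\phi(x_t^+)-\phi(x_t')]\ge-C\ge-C\ell_t\log T.$$

*Case $\|x_t'\|\le r_1$.* The cutoff equals 1 at both $x_t'$ and $x_t^+$, and $\|\nabla\phi(x_t')\|\le3$. Let

$$\mathcal D_t=\chi_w(x_t^+)-\chi_w(x_t')-\nabla\chi_w(x_t')^\top d_t\ge0.$$

By Lemma 4(c),

$$\begin{aligned}\mathbb E_t[\phi(x_t^+)-\phi(x_t')]&\ge-3\|\mathbb E_td_t\|+3C_0\mathbb E_t\|d_t\|^2+\mathbb E_t\mathcal D_t\\&\ge\mathbb E_t\mathcal D_t-3C_0\|\mathbb E_t\widehat g_t\|/h_t.\end{aligned}$$

The last term is controlled by (6).

In a narrow round, $\|x_t'\|\le C_0w$. On $(C_0+1)w\mathcal B^n$ we have $\nabla^2\chi_w\succeq cI/w$, so $\mathcal D_t\ge c\min\{\|d_t\|,w\}^2/w$. By Lemma 4(a) and (c), this minimum is at least $1/(C_0h_tw)$ with probability at least $1/C_0$. Hence $\bar h_t\mathbb E_t\mathcal D_t\ge c/(hw^3)$, which proves (7).

Within an epoch, the active rounds form an interval on which $\bar h_t$ is nondecreasing. Since $0\le\phi\le C$, summation by parts bounds the sum of $\bar h_t(\phi(x_t^+)-\phi(x_t))$ over that interval by $Ch$. The sum of $\Delta_t$ over it is at most $\kappa h$. There are at most $k+1$ epochs. Summing (7) over the active rounds and taking expectations proves the second bound. □

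## A.2 CURVATURE AT THE SAMPLING SCALE

*Proof of Lemma 7.* By mollification we may assume that $f$ is $C^2$. Put $F(z)=f(x+Az)$.

(a) The eigenvalues of $J$ are among $-\psi/\xi$ and $(n-1)\psi/\xi-\psi'$. Since $0\le\psi/\xi\le\frac14$ and $|\psi'|\le1$, we have $\|J\|\le n$.

The point $\xi u$ has density $c_n\|z\|^{1-n}$ on the annulus $\frac12\le\|z\|\le1$. Extend $\psi$ by zero and let $X(z)=c_n\psi(\|z\|)\|z\|^{-n}z$. On the annulus, the Jacobian of $X$ is $-c_n\|z\|^{1-n}J$. Also, $X=-\nabla\omega$ for the nonnegative, compactly supported function $\omega(z)=c_n\int_{\|z\|}^\infty\psi(s)s^{1-n}ds$. Two integrations by parts give

$$\Gamma=\mathbb E\big[\psi(\xi)\,u\,\nabla F(\xi u)^\top\big]=\int\omega\,\nabla^2F\succeq0.$$

Thus $\Gamma A^{-1}=\mathbb E[\psi(\xi)u\nabla f(y)^\top]$ has norm at most 1. Applying the same identity to $\|z\|^2/2$ shows that $\int\omega\le1$. If $\alpha=1$, then $\nabla^2F\preceq A^2$, and so $\Gamma\preceq A^2$.

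(b) Let $\mu$ be the law of $\xi v$. By Lemma 1, $Ag=\int\nabla F\,d\mu$. The radial density of $\mu$ at $s\in[\frac12,1]$ is

$$2\int_s^1ns^{n-1}\xi^{-n}d\xi\ge2(1-s^n)\ge2\psi(s).$$

For a unit vector $e$, define a signed measure by $\int\varphi\,d\mu_e=\mathbb E[\psi(\xi)(e^\top u)\varphi(\xi u)]$. It has mass zero and $|\mu_e|\le\mu$. So $\mu+\mu_e$ is a probability measure bounded by $2\mu$.

Put $z^*=A^{-1}(x^*-x)$ and $E(z)=F(0)-F(z)+\nabla F(z)^\top z\ge0$. Convexity gives $F(z^*)\ge F(0)+\nabla F(z)^\top z^*-E(z)$ for all $z$. Integrating against $\mu+\mu_e$ and maximizing over $e$ yields

$$F(z^*)\ge F(0)+g^\top(x^*-x)+\|\Gamma z^*\|-2\int E\,d\mu.$$

Let $\Delta=\mathbb EF(\xi u)-F(0)$. Jensen's inequality and the divergence theorem give

$$\int E\,d\mu\le\int\nabla F(z)^\top z\,d\mu=n\Big(\mathbb EF(\xi u)-\int F\,d\mu\Big)\le n\Delta.$$

Since $9(1+2n)\le27n$, it remains to show that $\Delta\le9\operatorname{tr}\Gamma$. The function $\bar F(s)=\mathbb E_uF(su)$ is even and convex, and

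$$\Delta=\int_0^1\bar F''(s)\,\mathbb E(\xi-s)_+\,ds,\qquad\operatorname{tr}\Gamma=\int_0^1\bar F''(s)\,\mathbb E[\psi(\xi)1_{\xi\ge s}]\,ds.$$

For $s\le\frac12$, the first weight is at most $\frac34$ and the second equals $\frac1{12}$. For $s\ge\frac12$, the first equals $(1-s)^2$ and the second equals $(1-s)^2-\frac43(1-s)^3\ge\frac13(1-s)^2$. □

## A.3 ACCURACY OF THE LEARNED CURVATURE

*Proof of Lemma 8.* We use induction on $t$. The case $t=0$ is immediate.

(a) Comparing the quadratic parts in $|Z_t|\le V_t/4$ gives $\frac34\bar M_{t+1}\preceq M_t+N_t\preceq\frac54\bar M_{t+1}$. Since $\bar M_s$ is nondecreasing, $M_t+N_t\succeq\frac35M_s$ for all $s\le t$, so the test passes.

Let $\mu=\|\bar M_{t+1}\|$. If $\alpha=1$, Lemma 7(a) gives $\|\bar N_s\|\le1/\rho$. If $\alpha=0$, it gives $\|\bar N_s\|\le\|B_s^{-1}\|/\rho\le\sqrt{2\mu}/\rho$. Hence $\mu\le2+(T/\rho)(2\mu)^{(1-\alpha)/2}$, which implies the stated bound.

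(b) The function $\widehat q_t$ differs from $q_t+Z_t$ only in that each $N_s$ is centered at $x_{s+1}$ instead of $x_s$. By (3) and part (c) for earlier rounds, each shift changes the value at $x$ by at most

$$\frac{3n}\rho\cdot6n\eta\cdot\Big(6\sqrt{V_t(x)}+\frac\Lambda2\Big)\le\frac{120n^2\sqrt{V_t(x)}}T.$$

Summing gives the first claim. The second follows from accuracy and $\sqrt{V_t}\ge\Lambda\ge a^2/30\ge480n^2$.

(c) If $j<k$, then $\widehat q_t(x_{t+1})\le\Lambda^2$, so (b) gives $V_t(x_{t+1})\le4\Lambda^2$. If $j=k$, then (a) and the value of $\rho_k$ give

$$q_t(x_{t+1})\le4\operatorname{tr}\bar M_{t+1}\le32nT^{2/(3+2\alpha)}\le\frac{a^4}{900}T^{2/(3+2\alpha)}=\Lambda^2.$$

In both cases $\|x-x_{t+1}\|^2_{\bar M_{t+1}}\le2q_t(x)+2q_t(x_{t+1})\le6V_t(x)$, and (a) completes the proof. □

*Proof of Lemma 9.* There are at most $T$ epochs. It suffices to bound the failure probability of each by $T^{-4}$, conditionally on its start.

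Identify a quadratic function of $x$ with its symmetric matrix in the coordinates $(x,1)$, written in bold. Then $I\preceq\mathbf V_0\preceq\mathbf V_1\preceq\cdots$. Let $\mathbf X_s=\mathbf Z_s-\mathbf Z_{s-1}$ if round $s$ belongs to the epoch and all earlier rounds of the epoch are accurate. Let $\mathbf X_s=0$ otherwise. These are martingale differences, and (3) and Lemma 8(c) give $\pm\mathbf X_s\preceq(54n/\rho)\mathbf V_{s-1}$.

By Lemma 3 and a union bound, with probability at least $1-T^{-4}$ all pairs $i\le t$ satisfy

$$\Big\|\sum_{s=i}^t1\{\mathbf V_{s-1}\preceq2\mathbf V_{i-1}\}\,\mathbf V_{i-1}^{-1/2}\mathbf X_s\mathbf V_{i-1}^{-1/2}\Big\|\le\frac{Cn}\rho\sqrt{(t-i+1)\log T}.$$

On this event, suppose that $t$ is the first inaccurate round. Divide $1,\dots,t$ greedily into blocks: a block that starts at $i$ continues while $\mathbf V_{s-1}\preceq2\mathbf V_{i-1}$. The determinant of $\mathbf V_{i-1}$ at least doubles from one block to the next. By Lemma 8(a),

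$$\operatorname{tr}(\mathbf V_{t-1}-\mathbf V_0)\le2\operatorname{tr}\bar M_t\le16nT,$$

so there are at most $Cn\log T$ blocks. Adding their bounds and applying Cauchy–Schwarz to their lengths gives

$$\pm\mathbf Z_t\preceq\frac{Cn^{3/2}\sqrt T\log T}\rho\,\mathbf V_t\preceq\frac C{C_1}\mathbf V_t.$$

For large $C_1$ this makes round $t$ accurate, a contradiction. □
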